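# A Closed Form for the Maximal Safe Set of an Integrator Chain, Valid for All Box Constraints, Exists Exactly up to Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the viability kernel, the largest set from which state and input constraints can be maintained, has a closed form. The basic plant is $y^{(n)}=u$, with interval constraints on $y$, its derivatives, and $u$. "Closed form" means definable in some o-minimal structure. This covers finite soft-minimum compositions, control dynamics of any finite order, and finite-dimensional optimization, whenever their data are built from algebraic operations, exponentials, logarithms, and analytic functions on compact boxes.

First, for $n\le3$, one max–min composition of polynomials in the state and the bounds describes the kernel for all compact boxes. Next, for $n\ge4$, no closed form in the state and the bounds exists. The same holds for every minimum-phase single-input plant in normal form with relative degree at least four. Finally, closed forms fail even for fixed constraints with symmetric input bounds: for $n=4$ with a wall and slightly asymmetric speed limits, for $n\ge5$ with an explicit symmetric box, and for $n\ge8$ with a two-sided bound on $y$ as the only state constraint. In the wall case, every closed-form subset of the kernel omits states that can keep a fixed distance from the wall, however long its formula is.

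## I. Introduction

Control barrier functions (CBFs) certify that a set of states can be kept invariant, and they turn that certificate into a safety filter [1]. High-order CBFs treat constraints of high relative degree [2], and Boolean compositions treat several constraints together [3].

Under input constraints, the best set that any method can certify is the viability kernel [4]. Subsets of it are obtained by modifying barrier functions recursively [5], by adding barrier functions until they are compatible [6], or by predicting trajectories [7]. Convergent outer approximations are obtained by semidefinite programming [8].

Rabiee and Hoagg [9] use control dynamics to turn input constraints into state constraints, compose all constraints with a soft minimum, and obtain a closed-form control. They note that constraints on derivatives of the input can be handled in the same way. Related feasibility conditions and explicit filters appear in [10], [11]. The set certified in [9] depends on the gains, the control dynamics, and the sharpness of the soft minimum. This raises a basic question: can a better closed-form construction remove the conservatism altogether?

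The question already arises for a chain of integrators, which models one axis of a robot with limits on position, speed, input, and input rates. Explicit invariant subsets for low orders appear in [12], and the time-optimal problem of order three is solved in [13]. At higher orders, time-optimal controls can chatter [14], [15]. Chattering does not by itself rule out a formula for the kernel, and it is not the mechanism used below. Reachable sets that are not subanalytic appear in [16], and oscillatory modes are a known obstacle to o-minimal descriptions of flows [17]. An integrator chain has no oscillatory modes, and its kernel is convex.

If only $y$ and $y^{(n)}$ are bounded, then the kernel is the set of initial data in Landau's problem on the half-line. The extremal functions of that problem are explicit for $n\le3$ (see [18]) and are given by a limiting process for larger $n$ [19]. The proofs below borrow Euler splines, the rigidity of the cubic Euler spline, and exponential splines from that theory [18], [20].

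This article shows that the answer changes at order four. Section IV gives a polynomial description of the kernel for $n\le3$. Section V studies a forced oscillation of a constraint of relative degree three, near which the stopping distance is a staircase. Section VI uses the staircase to prove the main nonexistence results, including the result for nonlinear plants. Section VII treats Landau's problem. To the author's knowledge, these nonexistence results are new.

## II. Notation

Let $a_+\triangleq\max\{a,0\}$ and $\mathbf e\triangleq[\,1\ 0\ \cdots\ 0\,]^{\rm T}$. The length of an interval $I$ is $|I|$. The *jet* of a function $y$ at $t$ is $[\,y(t)\ \dot y(t)\ \cdots\ y^{(n-1)}(t)\,]^{\rm T}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## III. Problem Formulation

Consider
$$y^{(n)}=u,\qquad y^{(i)}(t)\in I_i,\quad i=0,\ldots,n,\tag{1}$$
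where each $I_i$ is a closed interval with $0$ in its interior, and $I_n$ is compact. The state $x$ is the jet of $y$, so the $i$th constraint has relative degree $n-i$. A trajectory is *admissible* if $y^{(n-1)}$ is Lipschitz and (1) holds, almost everywhere for $i=n$.

### A. Preliminary Definitions and Results

**Definition 1.** For $I=(I_0,\ldots,I_n)$, the *viability kernel* $\mathcal V(I)$ is the set of initial states of admissible trajectories on $[0,\infty)$.

The kernel is convex, and it is closed by the Arzelà–Ascoli theorem. It contains a neighborhood of $0$, because $\chi$ times a polynomial of degree less than $n$ with small coefficients is admissible.

**Definition 2.** A *structure* is a collection of subsets of $\mathbb R,\mathbb R^2,\ldots$ that contains the semialgebraic sets and is closed under finite unions, complements, products, and projections. It is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. A set *has a closed form* if it belongs to some o-minimal structure. Functions are identified with their graphs.

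The following facts are standard [21]–[23].

- **(F1)** A set defined from members of a structure by a first-order formula, with quantifiers over real variables, belongs to the structure. Thus, closures, limits, derivatives, and infima are allowed.
- **(F2)** If $\mathcal A\subseteq\mathbb R\times\mathbb R^p$ has a closed form, then its fibers in $\mathbb R$ have a uniformly bounded number of connected components.
- **(F3)** The semialgebraic sets form an o-minimal structure. Every closed semialgebraic set equals $\{\max_i\min_jp_{ij}\ge0\}$ for finitely many polynomials $p_{ij}$.
- **(F4)** One o-minimal structure contains $\exp$, $\log$, and the restriction to a compact box of every function that is analytic near that box.

Definition 2 is deliberately generous. Suppose that the constraints, gains, and control dynamics in [9] belong to the structure in (F4). Then so do the high-order barrier functions, their soft minimum, the certified set of the cascade, and the set of plant states that it covers. The same holds for the feasible set of a finite-dimensional optimization with such data, and for bounded-horizon predictions of an analytic closed loop on a compact set. Definition 2 excludes unbounded iteration and periodic functions of unbounded arguments.

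### B. Control Objective

Let $\mathbb B_n\subset\mathbb R^{2n+2}$ be the set of endpoint vectors of those $I$ whose intervals are all compact, and define
$$\mathbb V_n\triangleq\{(x,I): I\in\mathbb B_n,\ x\in\mathcal V(I)\}.$$
The objective is to certify the whole kernel in closed form. A formula that accepts the bounds as parameters describes $\mathbb V_n$, whereas a formula designed for one problem describes $\mathcal V(I)$.

## IV. Closed-Form Kernel up to Order Three

Let $n=3$, and write $x=(y,v,a)$. A state is *at rest* if $v=a=0$. An *arc* is a piece of trajectory with constant input. A *rise* is an admissible trajectory with $v\ge0$ that either ends at a state $(y_1,0,-b)$ after a positive time or continues forever. In the second case, let $y_1\triangleq\lim_{t\to\infty}y(t)$ and $b\triangleq0$. A *fall* is the mirror image of a rise. The next result is proved in the Appendix.

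**Lemma 1.** Consider a rise from $(y_0,v_0,a_0)$, where $v_0>0$ or $v_0=0<a_0$. Then, some rise from the same state has at most three arcs and ends either at rest or at $(y',0,-b')$, where $y'\ge y_1$ and $0<b'\le b$. In the second case, if $v_0=0$, then $y'=\max I_0$ and $b'\le a_0$.

**Theorem 1.** Let $n\le3$. Then, there are finitely many polynomials $p_{ij}$ such that for all $I\in\mathbb B_n$,
$$\mathcal V(I)=\{x:\max_i\min_jp_{ij}(x,I)\ge0\}.$$

*Proof.* The Arzelà–Ascoli theorem implies that $\mathbb V_n$ is closed relative to $\mathbb R^n\times\mathbb B_n$. By (F3), applied to its closure, it suffices to show that $\mathbb V_n$ is semialgebraic. For $n=1$, the kernel is $I_0$. For $n=2$, maximal braking shows that it is given by $v\in I_1$ and
$$\min I_0+\frac{(-v)_+^2}{2\max I_2}\le y\le\max I_0-\frac{v_+^2}{2|\min I_2|}.$$

Let $n=3$. We claim that $x\in\mathcal V(I)$ if and only if some admissible trajectory from $x$ with at most 12 arcs either

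1. ends at rest, or
2. passes through a state $(\bar y,0,\bar a)$ and ends, strictly later, at $(\bar y,0,\theta\bar a)$ with $\theta\in[0,1]$.

This is a first-order polynomial condition on the durations and inputs of the arcs, so the claim implies the result.

Either condition is sufficient. In the second case, repeat the final loop, scaled about the rest state $(\bar y,0,0)$ by $\theta,\theta^2,\ldots$.

For necessity, take an admissible trajectory from a state that is not at rest. Cut it at successive zeros of $v$ into alternating rises and falls, stopping if a piece has $b=0$. By reflection, assume that the first piece is a rise, and replace it using Lemma 1. If the replacement does not end at rest, then $y\mapsto y'+(b'/b)(y-y_1)$ maps the second piece to an admissible fall from $(y',0,-b')$. Replace this fall using the mirror image of Lemma 1. Treat the third and fourth pieces in the same way.

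Unless rest is reached, the second, third, and fourth replacements end at $\min I_0$, $\max I_0$, and $\min I_0$, with nonincreasing $|a|$. Thus, the second condition holds. ∎

## V. Stopping Distance Near a Forced Oscillation

Let $n\ge4$ and $r\triangleq n-3$. The *Euler spline* $E$ is the unique $C^{n-1}$ function such that $E(t+1)=-E(t)$ and $E^{(n)}=-24$ on $(0,1)$. It satisfies
$$E^{(r)}(t)=-1+6t^2-4t^3+8(t-1)_+^3,\qquad t\in[0,2].\tag{2}$$
Define $P_i\triangleq\sup|E^{(i)}|$ and $P\triangleq P_0$. Then, $(P_r,\ldots,P_n)=(1,3,12,24)$, and antiperiodicity gives $P_i\le P_{i+1}/2$.

For $c\in(0,1)$, consider the following conditions:

- **(C1)** $I_n=[-24,24]$, $I_{n-1}\supseteq[-12,12]$, and $I_{n-2}\supseteq[-3,3]$.
- **(C2)** $I_r=[-1+c,1+c]$ if $n=4$, and $I_r=[-1,1]$ if $n\ge5$.
- **(C3)** For $1\le i<r$, the interior of $I_i$ contains $[-P_i,P_i]$.
- **(C4)** $w\triangleq\sup I_0$ is finite, and $2P<|I_0|\le\infty$.

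No interval depends on $c$, except $I_1$ when $n=4$. For a function $y$, define $z\triangleq(y-ct)^{(r)}$. If $y$ is admissible, then $|z|\le1$ and $|z^{(3)}|\le24$. Conversely, the last four constraints in (1) hold if
$$|z|\le1,\qquad|\dot z|\le3,\qquad|\ddot z|\le12,\qquad|z^{(3)}|\le24.\tag{3}$$

Let $x(\varepsilon,c)$ be the jet at $0$ of $E(t)+ct-12\varepsilon t^{n-1}/(n-1)!$. At this state, $(z,\dot z,\ddot z)=(-1,0,12(1-\varepsilon))$. The *stopping distance* is
$$D(\varepsilon,c)\triangleq\inf\{d:x(\varepsilon,c)+(w-d)\mathbf e\in\mathcal V(I)\}.\tag{4}$$

**Example 1.** Consider a ground robot that moves along a line toward a wall at $w$. Its speed is limited, as are its acceleration input and the first two derivatives of that input. This is (1) with $n=4$.

From $x(0,c)$, the only way to respect one speed limit is to arrive at it with just enough jerk to be thrown to the other. The speed therefore oscillates forever, and the robot advances at mean speed $c$. A slack $\varepsilon>0$ can be enlarged to about $\varepsilon^{1/3}$ in one swing, and no further. The advance can be halted once the slack is much larger than $c$. Hence, $D$ counts swings. △

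The rest of this section makes this description precise. Assume (C1)–(C4), and define $\nu_j\triangleq\varepsilon^{3^{-j}}$.

### A. The Oscillation Cannot Be Left Early

**Lemma 2.** Let $\varepsilon\ge0$, let $k$ be a positive integer, and assume $512\nu_k\le1$. Then, every admissible $y$ from $x(\varepsilon,c)+s\mathbf e$ satisfies
$$|y(t)-s-ct-E(t)|\le4096\nu_k^3,\qquad t\in[0,k].$$

*Proof.* Define $\eta\triangleq y-s-ct-E$, and let $\rho_j$ be the maximum norm of its jet at $j$. Thus, $\rho_0=12\varepsilon$. On $[j,j+1]$, the function $m\triangleq(-1)^j\eta^{(n)}$ takes values in $[0,48]$. Since $E^{(r)}(j+1)=(-1)^j$ and $|z|\le1$, it follows that $(-1)^j\eta^{(r)}(j+1)\le0$. Taylor's formula for $\eta^{(r)}$ then gives
$$\int_j^{j+1}(j+1-t)^2m(t)\,{\rm d}t\le5\rho_j.\tag{5}$$

Assume $\rho_j\le1$. Splitting the interval at distance $\rho_j^{1/3}$ from its right end yields $\int_j^{j+1}m\le53\rho_j^{1/3}$. Hence,
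$$\rho_{j+1}\le3\rho_j+53\rho_j^{1/3}\le56\rho_j^{1/3}.$$
By induction, $\rho_j\le512\nu_j$ for $j\le k$. Finally, Taylor's formula for $\eta$ and (5) give $|\eta|\le8\rho_j$ on $[j,j+1]$. The result follows because $\nu_{k-1}=\nu_k^3$. ∎

### B. Leaving the Oscillation

**Lemma 3.** For all sufficiently small $\varepsilon>0$, there is a function $z$ on an interval $[0,T]$ that satisfies (3) and takes $(z,\dot z,\ddot z)$ from $(-1,0,12(1-\varepsilon))$ to $(1,0,-12(1-\varepsilon'))$. Moreover,
$$\varepsilon^{1/3}\le\varepsilon'\le4\varepsilon^{1/3},\qquad T=1+O(\varepsilon^{2/3}),\qquad z=E^{(r)}+O(\varepsilon)\ \text{ on }[0,T].$$

*Proof.* Consider
$$z(t)=-1+6(1-\varepsilon)t^2-4t^3+8(t-T+\tau)_+^3.$$
The conditions $z(T)=1$ and $\dot z(T)=0$ are equivalent to
$$T^3-6\tau^2T+4\tau^3=1,\qquad1-\varepsilon=T-2\tau^2/T.$$
The implicit function theorem gives $T=1+2\tau^2-\frac43\tau^3+O(\tau^4)$ and $\varepsilon=\frac43\tau^3+O(\tau^4)$. Thus, every small $\varepsilon>0$ is attained. Evaluating $\ddot z(T)$ gives $\varepsilon'=4\tau+O(\tau^2)$, so $(\varepsilon')^3/\varepsilon\to48$. These expansions and (2) give the three estimates.

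The function $\ddot z$ decreases from $12(1-\varepsilon)$ to $-12+24\tau+O(\tau^2)$ and then increases while remaining negative. Hence, $0\le\dot z\le3(1-\varepsilon)^2$, and (3) holds. ∎

**Lemma 4.** There are $L>0$ and a smooth $\zeta:[0,\infty)\to\mathbb R$ such that:

(a) $\zeta^{(i)}(0)=E^{(i)}(0)$ for $i<r$, and $\zeta^{(r)}=-1$ near $0$.

(b) $z=\zeta^{(r)}$ satisfies (3).

(c) $\zeta(t)<P$ for $t>0$, and $\zeta(t)=0$ for $t\ge L$.

*Proof.* Let $\zeta_1$ have the initial values in (a) and satisfy $\zeta_1^{(r)}(t)=-\chi(t/L_1)$. Since $E^{(r)}>-1$ almost everywhere, $\zeta_1<E\le P$ on $(0,L_1]$. For large $L_1$, $\zeta_1$ satisfies (b), and $\zeta_1,\ldots,\zeta_1^{(r-1)}$ are negative at $L_1$. They remain negative afterward.

On $[2L_1,\infty)$, $\zeta_1$ is a polynomial of degree less than $r$. Define $\zeta(t)\triangleq\chi(2t/L)\zeta_1(t)$, where $L\ge4L_1$. Its derivatives of orders $r,\ldots,n$ are $O(1/L)$ on $[L/2,L]$, so the result holds for large $L$. ∎

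### C. The Staircase

Define $Q(c)\triangleq\max_{t\in[-2,0]}[E(t)+ct]$, which satisfies $P-2c\le Q(c)\le P$. The key point of the next result is that the estimate does not depend on $\theta$.

**Proposition 1.** There is $c_0\in(0,1)$ such that for all $c\in(0,c_0)$, all $\theta\in[\frac35,\frac45]$, and all even $k\ge2$ with $2ck\le|I_0|-2P$,
$$\big|D(c^{\theta3^k},c)-Q(c)-ck\big|\le c/40.$$

*Proof.* Let $\varepsilon=c^{\theta3^k}$ and $\nu\triangleq\nu_k=c^\theta$. All estimates are for $c\to0$ and are uniform in $k$ and $\theta$. Note that $\nu^2=o(c)$ and $c=o(\nu)$.

Apply Lemma 2 on $[k-2,k]$ with $s=w-d$. Since $y\le w$, it gives $D\ge Q(c)+ck-o(c)$.

For the upper bound, we construct $y$ from $x(\varepsilon,c)$ in two stages and then translate it.

*First stage.* Concatenate $k$ swings from Lemma 3 with alternating signs. Let $t_j$ and $\varepsilon_j$ be the time and slack after $j$ swings. By induction, $\nu_j\le\varepsilon_j\le8\nu_j$. Since $\nu_j=\nu_{j+1}^3$, it also follows that $t_j=j+O(\nu_j^2)$.

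Define $\bar y\triangleq y-ct$ and $\Delta_j\triangleq\max_{i<r}|\bar y^{(i)}(t_j)-E^{(i)}(j)|$. Integrating over one swing gives
$$\Delta_{j+1}\le C(\Delta_j+\nu_{j+1}^2),\qquad\Delta_0=0,$$
where $C$ depends only on $n$. If $2C\nu^4\le1$, then induction gives $\Delta_j\le2C\nu_j^2$. Thus, $\bar y^{(i)}=E^{(i)}+O(\nu^2)$ on $[0,t_k]$ for $i<r$. Since $E$ has period 2, on this interval
$$y\le Q(c)+ck+o(c).\tag{6}$$

*Second stage.* Let $R$ be the polynomial of degree less than $r$ with $R^{(i)}(0)=\bar y^{(i)}(t_k)-E^{(i)}(0)$ for $i<r$. Its coefficients are $O(\nu^2)$. For $t\ge0$, define
$$y(t_k+t)\triangleq ct_k+(1-\varepsilon_k)E(t)+\varepsilon_k\zeta(t)+\chi(t/L)\,[ct+R(t)].$$
Since $k$ is even, Lemma 4(a) shows that the jets of the two stages agree at $t_k$.

For $t\le L$, $z$ is a convex combination of $E^{(r)}$ and $\zeta^{(r)}$, so (3) holds. For $t\ge L$, $z$ and its first three derivatives differ from those of $(1-\varepsilon_k)E^{(r)}$ by $O(c)=o(\varepsilon_k)$, so (3) holds again. Moreover,
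$$y(t_k+t)\le P+ck+\Big[c\min\{t,2L\}-\varepsilon_k\big(P-\zeta(t)\big)\Big]+o(c).$$

If $E(0)<P$, then $P-\zeta$ has a positive lower bound, and the bracket is less than $-2c$ for small $c$. If $E(0)=P$, then $Q(c)=P$. In that case, for each $\delta>0$, the bracket is at most $c\delta$ on $[0,\delta]$ and is negative on $[\delta,\infty)$ for small $c$. Thus, (6) holds for all time in both cases.

*Translation.* In both stages, $|y^{(i)}|\le P_i+o(1)$ for $1\le i<r$, so (C3) gives these constraints. In addition, $y\ge-P-o(1)$. Hence,
$$\sup y-\inf y\le2P+ck+o(1)\le|I_0|.$$
Therefore, $y+w-\sup y$ is admissible, and $D\le\sup y\le Q(c)+ck+o(c)$. ∎

## VI. Nonexistence of Closed Forms from Order Four

### A. Integrator Chains

The next result detects the steps of the staircase by a semialgebraic test.

**Lemma 5.** Assume (C1)–(C4), and let $c\in(0,c_0)$. Let $\tilde D$ satisfy $D(\cdot,c)\le\tilde D\le D(\cdot,c)+c/20$. Let $\mathcal A$ be the set of $\varepsilon\in(0,1)$ at which $\tilde D(\varepsilon)$ and $\tilde D(\varepsilon^{4/3})$ are finite and
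$$\tilde D(\varepsilon^{4/3})-\tilde D(\varepsilon)<c/5.$$
If $K$ is a positive integer with $4cK\le|I_0|-2P$, then $\mathcal A$ has at least $K$ connected components.

*Proof.* For $k\in\{2,4,\ldots,2K\}$ and $\theta\in[\frac35,\frac45]$, Proposition 1 places $\tilde D(c^{\theta3^k})-ck$ in a single interval of length $c/10$. Taking $\theta=\frac35$ and $\theta=\frac45$ shows that $\alpha_k\triangleq c^{(3/5)3^k}\in\mathcal A$.

Let $k<2K$, and define $\beta_i\triangleq\alpha_k^{(4/3)^i}$. Since $9<(4/3)^8<12$, it follows that $\beta_8=c^{\theta3^{k+2}}$ for some $\theta\in[\frac35,\frac45]$. Hence,
$$\tilde D(\beta_8)-\tilde D(\beta_0)\ge19c/10>8c/5,$$
so one of $\beta_1,\ldots,\beta_7$ is not in $\mathcal A$. Since $(4/3)^7<9$, this point separates $\alpha_k$ from $\alpha_{k+2}=\alpha_k^9$. ∎

The following theorem gives a loss that does not shrink as the formula grows.

**Theorem 2.** Let $n=4$ and $I_0=(-\infty,w]$. Assume (C1) and (C2), where $c\in(0,c_0)$. If $\mathcal S\subseteq\mathcal V(I)$ has a closed form, then there is a nonempty open set, disjoint from $\mathcal S$, from each point of which some admissible trajectory satisfies $y(t)\le w-c/20$ for all $t\ge0$. In particular, $\mathcal V(I)$ has no closed form.

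*Proof.* By (F1), we may replace $\mathcal S$ by its closure. The states that can keep the stated distance form the set $\mathcal V'\triangleq\mathcal V(I)-(c/20)\mathbf e$.

Suppose that $\mathcal V'\subseteq\mathcal S$, and define $\tilde D$ by (4) with $\mathcal S$ in place of $\mathcal V(I)$. Then, Lemma 5 applies for every $K$, so $\mathcal A$ has infinitely many components. This is a contradiction, because $\mathcal A$ has a closed form by (F1).

Thus, $\mathcal V'\not\subseteq\mathcal S$. Since $\mathcal S$ is closed and $\mathcal V'$ is convex with nonempty interior, $\mathcal V'\setminus\mathcal S$ has nonempty interior. ∎

**Theorem 3.** The following statements hold:

(a) Let $n\ge5$, and assume (C1)–(C4). Then, $\mathcal V(I)$ has no closed form. In particular, this holds for the box
$$|y^{(i)}|\le1\ \ (0\le i\le n-3),\qquad|y^{(n-2)}|\le3,\qquad|y^{(n-1)}|\le12,\qquad|u|\le24.$$

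(b) $\mathbb V_n$ has a closed form if and only if $n\le3$.

*Proof.* To prove (a), suppose that $\mathcal V(I)$ has a closed form. Let $\mathcal A_c$ be the set in Lemma 5 with $\tilde D=D(\cdot,c)$. By (F1), $\{(\varepsilon,c):c\in(0,c_0),\ \varepsilon\in\mathcal A_c\}$ has a closed form. By Lemma 5, the number of components of $\mathcal A_c$ is unbounded as $c\to0$, which contradicts (F2). The displayed box satisfies (C1)–(C4) because $P_i\le\frac12$ for $i<r$.

To prove (b), note that Theorem 1 covers $n\le3$ and (a) covers $n\ge5$. For $n=4$, take
$$I=([-1,1],\,[-1+c,1+c],\,[-3,3],\,[-12,12],\,[-24,24]).$$
If $\mathbb V_4$ has a closed form, then so does $D$ as a function of $(\varepsilon,c)$, and the argument for (a) applies. ∎

Rescaling time and $y$ brings any symmetric bounds on $y^{(r)}$ and $u$ to $1$ and $24$. Thus, the conclusion of Theorem 3(a) holds on a subset with nonempty interior of the symmetric boxes.

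### B. Nonlinear Plants

Consider a plant of relative degree $n$ in normal form,
$$y^{(n)}=f(x,\xi)+g(x,\xi)u,\qquad\dot\xi=q(x,\xi),\tag{7}$$
where $x$ is the jet of $y$, and the internal state $\xi$ may be absent. Assume:

- **(A1)** $f$, $g$, and $q$ are continuously differentiable, $f(0,0)=0$, $q(0,0)=0$, and $g(0,0)\ne0$. The origin of $\dot\xi=q(0,\xi)$ is locally asymptotically stable.

Let $\mathcal W(I)$ be the set of $(x,\xi)$ from which some measurable input $u(t)\in I_n$ gives a solution on $[0,\infty)$ with $y^{(i)}(t)\in I_i$ for all $i<n$.

**Theorem 4.** Let $n\ge4$, and assume (A1). Then, $\{(x,\xi,I):I\in\mathbb B_n,\ (x,\xi)\in\mathcal W(I)\}$ has no closed form.

*Proof.* Rescale $u$ so that $g(0,0)=1$. For $I\in\mathbb B_n$ and $\sigma>0$, let $I^\sigma$ have intervals $\sigma^{n-i}I_i$, and define
$$\mathcal W_\sigma(I)\triangleq\{x:(\operatorname{diag}(\sigma^n,\ldots,\sigma)x,\,0)\in\mathcal W(I^\sigma)\}.$$

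Asymptotic stability implies total stability [24, Sec. 9.2]. That is, the solution of $\dot\xi=q(x(t),\xi)$ with $\xi(0)=0$ exists for all time and stays arbitrarily close to $0$ if $\sup_t\|x(t)\|$ is sufficiently small. Fix $I$ and $\delta\in(0,1)$. For small $\sigma$, it follows that
$$(1-\delta)I_n\subseteq f(x,\xi)+g(x,\xi)I_n\subseteq(1+\delta)I_n$$
along every such solution for which $x(t)$ satisfies the state constraints of $I^\sigma$. The substitution $y(t)=\sigma^n\tilde y(t/\sigma)$ then gives
$$(1-\delta)\mathcal V(I)\subseteq\mathcal W_\sigma(I)\subseteq(1+\delta)\mathcal V(I).$$

Since $\mathcal V(I)$ is compact, $x\in\mathcal V(I)$ if and only if $\operatorname{dist}(x,\mathcal W_\sigma(I))\to0$ as $\sigma\to0$. By (F1), a closed form for the set in the theorem would give one for $\mathbb V_n$, which contradicts Theorem 3(b). ∎

### C. Ground Robot Example Revisited

**Example 2.** Consider the robot of Example 1 under the hypotheses of Theorem 2, with $I_2$ and $I_3$ compact. If the wall is the only state constraint, then the kernel is the semialgebraic set
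$$\{x:x_1+x_2t+\tfrac12x_3t^2+\tfrac16x_4t^3-t^4\le w\text{ for all }t\ge0\}.$$
If the wall is removed and the other constraints are kept, then the kernel is semialgebraic by Theorem 1.

Thus, each of the two problems has an exact closed-form barrier function, but the combined problem has none. Consider any construction of the type in [9] whose data belong to one o-minimal structure and whose certified states are safe for all time. It incurs the loss in Theorem 2, whatever its gains, additional barrier functions, and control dynamics. △

## VII. A Single Two-Sided State Constraint

At higher order, constraints of different relative degrees are not needed. The proof finds infinitely many flat faces in a projection of a tangent cone of the kernel.

**Theorem 5.** Let $n\ge8$. Assume that $I_0$ is compact, $I_n$ is symmetric, and $I_1=\cdots=I_{n-1}=\mathbb R$. Then, $\mathcal V(I)$ has no closed form.

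*Proof.* By translation and scaling, let $I_0=[-P,P]$ and $I_n=[-24,24]$. A time shift $F$ of the Euler spline has the following classical properties [20]. At each integer $k$, $F(k)=(-1)^kP$ and $\ddot F(k)\ne0$. Elsewhere, $|F|<P$. Finally,
$$F^{(n)}(t)=24\operatorname{sgn}\cos(\pi t+n\pi/2).$$
The switches of $F^{(n)}$ are at $-\tau+\mathbb Z$, where $\tau=\frac12$ for even $n$ and $\tau=1$ for odd $n$. Take the initial time to be $t_0=-\frac14$, let $x_F$ be the jet of $F$ at $t_0$, and let $N\triangleq n-1$.

*Step 1: Three linear functionals.* For $s>0$, define
$$\psi_s(t)\triangleq\frac1{N!}\sum_{k\in\mathbb Z}(-1)^ke^{-sk}(k-t)_+^N.$$
By Taylor's formula, there is a linear functional $\Lambda_s$ such that
$$\Lambda_s(\text{jet of }\eta\text{ at }t_0)=\sum_{k\ge0}(-1)^ke^{-sk}\eta(k)-\int_{t_0}^\infty\psi_s\,\eta^{(n)}.\tag{8}$$
This holds whenever $\eta^{(n)}$ is a bounded function or a sum of uniformly bounded point masses at the switches.

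Note that $\psi_s(t+1)=-e^{-s}\psi_s(t)$, and $\psi_s^{(N-1)}$ is strictly monotone between consecutive integers. Applying Rolle's theorem over many periods shows that $\psi_s$ has at most one zero per unit period. Moreover,
$$\psi_s(-\tau)=\frac{e^{s\tau}G_N(s)}{N!},\qquad\dot\psi_s(-\tau)=-\frac{e^{s\tau}G_{N-1}(s)}{(N-1)!},\qquad G_j(s)\triangleq\Big(-\frac{\rm d}{{\rm d}s}\Big)^j\frac{e^{-s\tau}}{1+e^{-s}}.$$

For $\tau=\frac12$, $G_j$ is $\operatorname{sech}(s/2)$ times a polynomial of degree at most $j$ in $\tanh(s/2)$. For $\tau=1$ and $j\ge1$, it is $\operatorname{sech}^2(s/2)$ times such a polynomial of degree at most $j-1$. By Rolle's theorem and decay at $\pm\infty$, $G_j$ has exactly $j$ or $j-1$ real zeros, respectively. These zeros are simple and interlace those of $G_{j+1}$.

In both cases $G_N$ is odd, so it has $M\triangleq\lfloor n/2\rfloor-1\ge3$ positive zeros $s_1<\cdots<s_M$. Since $G_{N-1}(s)>0$ for large $s$, the sign of $G_{N-1}(s_i)$ is $(-1)^{M-i}$. The sign of $F^{(n)}$ just to the right of $-\tau$ is $(-1)^{M+1}$. Hence, $\psi_{s_i}$ vanishes exactly at the switches, and
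$$(-1)^i\psi_{s_i}F^{(n)}\ge0.\tag{9}$$

Define $\Lambda\triangleq(\Lambda_{s_1},\Lambda_{s_2},\Lambda_{s_3})$ and $p_k\triangleq(e^{-s_1k},e^{-s_2k},e^{-s_3k})$. Let $\mathcal K\subseteq\mathbb R^3$ be the closure of
$$\{\lambda\Lambda(x_F-x):\lambda\ge0,\ x\in\mathcal V(I)\},$$
which is a convex cone.

*Step 2: Supporting planes.* Let $y$ be admissible on $[t_0,\infty)$ with initial state $x$, and let $\eta=F-y$. Then, $(-1)^j\eta(j)\ge0$ and $\eta^{(n)}F^{(n)}\ge0$. By (8) and (9), $\Lambda(x_F-x)$ is a convergent nonnegative combination of $p_0,p_1,\ldots$ plus a vector with weak sign pattern $(+,-,+)$.

For $k\ge0$, let $a_k$ be a unit vector orthogonal to $p_k$ and $p_{k+1}$. By Descartes' rule for exponential sums, it can be chosen with sign pattern $(+,-,+)$, and then $a_k\cdot p_j>0$ for all other integers $j$. Thus, the $a_k$ are distinct, and each is nonnegative on $\mathcal K$.

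*Step 3: Each $p_k$ belongs to $\mathcal K$.* Consider the compactly supported B-spline
$$B(t)\triangleq\frac1{N!}\sum_{i=0}^n(-1)^i\binom ni(t+\tau-i)_+^N.$$
The polynomial $\Pi(\lambda)\triangleq\sum_jB(j)\lambda^j$ has degree $N$ if $\tau=\frac12$ and degree $N-1$ if $\tau=1$. Summing the series for $s>0$ and continuing analytically gives
$$\Pi(-e^{-s})=(1+e^{-s})^ne^{s\tau}G_N(s)/N!,\qquad s\in\mathbb R.$$
Thus, all roots of $\Pi$ are simple. Each partial fraction of $1/\Pi$ has an expansion in powers of $\lambda$ or of $1/\lambda$ with bounded coefficients. Hence, some combination $\varphi$ of integer translates of $B$, with bounded coefficients, satisfies $\varphi(k)=(-1)^k$ and vanishes at all other integers.

The derivative $\varphi^{(n)}$ consists of point masses at the switches, with magnitudes at most $24C$ for some $C>0$. By (8), $\Lambda$ maps the jet of $\varphi$ at $t_0$ to $p_k$.

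Let $A_a$ denote averaging over a centered window of half-width $a$. For small $h>0$, define
$$y_h\triangleq A_{2Ch}F-hA_{Ch}\varphi.$$
Within $Ch$ of a switch, each term contributes at most $12$ to $|y_h^{(n)}|$. Elsewhere, only the first term contributes. Thus, $|y_h^{(n)}|\le24$.

In addition, $y_h=F-h\varphi+O(h^2)$ uniformly, and the same holds for the jets at $t_0$. Since the extrema of $F$ are nondegenerate, $(-1)^j\varphi(j)\ge0$, and $\dot\varphi$ is bounded, it follows that $|y_h|\le P+O(h^2)$. Therefore, $(1-C'h^2)y_h$ is admissible for some constant $C'$. Its initial state $x_h$ satisfies $\Lambda(x_F-x_h)=hp_k+O(h^2)$, so $p_k\in\mathcal K$.

*Step 4: Counting faces.* Let $\mathcal N$ be the set of unit vectors that are nonnegative on $\mathcal K$ and orthogonal to two linearly independent vectors of $\mathcal K$. It contains every $a_k$, so it is infinite. It is countable, because a convex cone in $\mathbb R^3$ has at most countably many two-dimensional faces. Thus, some coordinate projection of $\mathcal N$ is countably infinite. If $\mathcal V(I)$ had a closed form, then by (F1) so would this projection, which is impossible. ∎

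## VIII. Concluding Remarks

For integrator chains, a closed form for the kernel that is valid for all boxes exists exactly up to order three (Theorems 1 and 3). From relative degree four, no plant satisfying (A1) has one (Theorem 4). For one robot axis with an acceleration input, limits on position, speed, input, and input rate can therefore be treated exactly by a general formula. A limit on one more derivative makes this impossible.

The results have several limitations. They concern the certified set, so they do not exclude a closed-form feedback that happens to be safe on a set with no closed form. They also do not prevent accurate approximation in volume or Hausdorff distance, since the states used in Theorem 2 lie extremely close to the forced oscillation. Theorem 5 concerns the whole kernel and says nothing about the individual constants in Landau's inequalities.

The results for fixed constraints use symmetric input bounds. This article does not decide whether every fixed compact box of order four has a kernel with a closed form, or whether Theorem 5 extends to $4\le n\le7$.

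## Appendix: Proof of Lemma 1

Let $I_3=[-J,K]$ and $A\triangleq-\min I_2$. Along the given rise,
$$a\ge-\sqrt{b^2+2Kv}.\tag{10}$$
To see this, start at a time where $a<0$. The quantity $a^2-2Kv$ has derivative $2a(u-K)\ge0$ while $a\le0$. It is nonpositive if $a$ reaches $0$, and it equals $b^2$ if the rise ends. If neither occurs, then $\limsup_{t\to\infty}a(t)=0$ because $v\ge0$, so the quantity is nonpositive.

Consider maximal braking $a_*(t)\triangleq\max\{a_0-Jt,-A\}$, with speed $v_*$. Let $T_*$ be the first positive zero of $v_*$, and let $b_*\triangleq-a_*(T_*)>0$. The given rise satisfies $v\ge v_*$, so it lasts at least until $T_*$, and $v_*\le\max I_1$ on $[0,T_*]$. Since $a_*^2+2Jv_*$ is nonincreasing, $v_0=0$ implies $b_*\le a_0$.

Define $\phi\triangleq a_*^2-2Kv_*$, and let $\tau_0$ be the first time at which $a_*\le0$ and $\phi\ge0$. On $[\tau_0,T_*]$, $\phi$ increases to $b_*^2$. Either $\phi(\tau_0)=0$ or $\tau_0=0$, so (10) gives $\phi(\tau_0)\le b^2$.

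For $\tau\in[\tau_0,T_*]$, brake maximally until $\tau$ and then apply $u=K$ until $v=0$. This maneuver has at most three arcs and satisfies the speed, acceleration, and input constraints. It ends at $(Y(\tau),0,-\sqrt{\phi(\tau)})$, where $Y$ is continuous. It is admissible if $Y(\tau)\le\max I_0$.

Choose $\tau_1\in[\tau_0,T_*]$ with $\phi(\tau_1)=\min\{b,b_*\}^2$. Up to time $\tau_1$, this maneuver is no faster than the given rise. If $b\ge b_*$, then it ends at that time. Otherwise, $\sqrt{b^2+2Kv}$ subsequently decreases at rate $K$ along the maneuver and, by (10), at rate at most $K$ along the given rise. Thus, the maneuver remains no faster until it ends. In both cases, $Y(\tau_1)\le y_1\le\max I_0$.

If $Y(\tau)=\max I_0$ for some $\tau\in[\tau_0,\tau_1]$, then that maneuver proves the result. Otherwise, $Y(\tau_0)<\max I_0$, and we use $\tau=\tau_0$. If $\phi(\tau_0)=0$, then this maneuver ends at rest.

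If $\phi(\tau_0)>0$, then $\tau_0=0$ and $a_0<0$, so $v_0>0$. The maneuver then uses $u=K$ throughout, so its speed and acceleration are at least those of the given rise. Since it ends with $v=0$ and $a<0$, the given rise ends no later. Hence, $Y(0)\ge y_1$, and $b'=\sqrt{\phi(0)}\le b$. ∎
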